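# Left-truncated log-logistic likelihoods can have any number of maxima with two truncation points and right-censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a log-logistic sample with one given left-truncation point, Kreer et al. reduced maximum likelihood estimation to a profile likelihood in the shape parameter, and numerically they always found a single maximum. We determine where such behaviour is guaranteed when the data may be right-censored and come from several groups, each with its own truncation point and covariate vector. If the covariate vectors (including an intercept) are linearly independent, the profile log-likelihood is concave. For every other design it can approximate any continuous function on a compact interval, up to a positive factor and an additive constant. With two truncation points, however close, there are right-censored samples with arbitrarily many global maxima. Without censoring, $k$ truncation points allow $k$ local maxima, and one truncation point with a three-valued covariate allows arbitrarily many. For suitable designs with covariates, any given number of false maxima persists in large samples drawn from the model itself.

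## 1 Preliminaries

The log-logistic distribution is a common model for incomes, precipitation and survival times. Such data are often recorded only above a known threshold $x_L>0$. With scale $\alpha>0$ and shape $\beta>0$, the recorded values follow the left-truncated distribution $LL(\alpha,\beta;x_L)$, given by

$$1-F_{LT}(x\,|\,\alpha,\beta;x_L)=\frac{1+(x_L/\alpha)^\beta}{1+(x/\alpha)^\beta},\qquad x>x_L .$$

Without truncation the likelihood equations have a unique solution [1, 2]. The log-likelihood is then concave in suitable coordinates, even with covariates and censoring [3, 4].

Kreer, Kızılersü, Guscott, Schmitz and Thomas [5] treated an uncensored sample with one truncation point. They gave a criterion for the existence of a maximum, identified the Pareto distribution as the degenerate limit, and reduced the computation to a profile likelihood in $\beta$. They left uniqueness open, although millions of simulated samples never showed a second critical point.

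In practice one often pools sources with different thresholds, lets the scale depend on a covariate, or retains censored observations. We ask how far the picture of [5] extends to such data. The answer is an exact dichotomy. For saturated designs, which include the setting of [5], a short convexity argument gives uniqueness. The device behind it, a logarithm of a sum of exponentials, is known from the semiparametric proportional odds model [6]. Our main contribution is the converse: for every other design the profile likelihood can take essentially any shape on a compact interval.

The closest result of this type that we know is due to Dinh and Matsen [7]. They showed that one-dimensional phylogenetic likelihoods have at most one stationary point in the simplest mutation models, whereas in the Kimura model their rescalings and translates approximate arbitrary continuous functions. The form of our Theorem 1 is modelled on theirs. Unbounded numbers of critical points are also known for Gaussian mixtures [8].

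For truncated data, the likelihood of uncensored normal regression has at most one maximum [9]. Zilberstein et al. [10] recently found a false local optimum of the expected likelihood in a correctly specified Cox model, using truncation to an interval and a baseline family built for the purpose. Our Theorem 4 gives any number of false maxima in a standard parametric model under left truncation alone.

Section 2 sets up the likelihood and states the theorems. Section 3 contains a numerical example and an outlook. The proofs of the theorems are collected in Section 4.

## 2 Mathematical results

### 2.1 Designs

A *design* consists of $J$ distinct pairs $(z_j,x_{L,j})$, called groups. Here $x_{L,j}>0$ is a truncation point and $z_j\in\mathbb R^d$ is a covariate vector with first component 1. We assume that the $z_j$ span $\mathbb R^d$. The design is *saturated* if $J=d$, that is, if the $z_j$ are linearly independent.

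The parameter is $\theta=(b,\beta)\in\mathbb R^d\times\mathbb R^+$. Group $j$ follows $LL(\alpha_j,\beta;x_{L,j})$ with $\ln\alpha_j=z_j\cdot b/\beta$. This is the usual log-logistic regression model, and $d=1$ means that there are no covariates. The setting of [5] is $J=d=1$. Two truncation points without covariates give $J=2$, $d=1$.

An observation $X>x_{L,j}$ in group $j$ is recorded as $(s,\delta)$, where $s=\ln(X/x_{L,j})>0$. We put $\delta=1$ if it is uncensored and $\delta=0$ if it is right-censored. A *list* is a finite collection of observations, with repetitions allowed. A *sample* is a list with at least one uncensored observation in every group.

### 2.2 The objective function

Write $\psi(y)=\ln(1+e^y)$, $y^+=\max(y,0)$ and $\tau_j=\ln x_{L,j}$, and define

$$m_j=z_j\cdot b-\beta\tau_j,\qquad \lambda_j=e^{m_j},\qquad c_j=\ln\frac{\beta}{1+\lambda_j}.$$

Thus $\lambda_j=(\alpha_j/x_{L,j})^\beta$ is the parameter $\lambda$ of [5], and $e^{c_j}$ is the hazard rate of $s$ at $s=0$. The survival function of $s$ is $e^{-K_j(s)}$, where

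$$K_j(s)=\ln\frac{\lambda_j+e^{\beta s}}{\lambda_j+1}=\ln\Big(1+\int_0^s e^{c_j+\beta r}\,dr\Big).\tag{1}$$

Up to a term free of $\theta$, an observation contributes

$$\ell_j(s,\delta)=\delta(c_j+\beta s)-(1+\delta)K_j(s)\tag{2}$$

to the log-likelihood. For $\delta=1$ this equals

$$\ell_j(s,1)=\ln\beta-\beta s+\psi(m_j)-2\psi(m_j-\beta s).\tag{3}$$

The *objective function* $\varphi=\varphi_{\mathcal S}$ of a list $\mathcal S$ is the sum of these contributions. The *profile likelihood function* is $\tilde\varphi(\beta)=\sup_b\varphi(b,\beta)$. For uncensored data with $J=d=1$, both agree with the functions of [5].

**Lemma 1 (Elementary bounds).** *In each group, with the index $j$ omitted:*

1. *$0\le K(s)\le\beta s$ and $\ell(s,\delta)\le\delta\ln\beta$.*
2. *For $s\ge1$, $\ (c+\beta s)^+-\beta\le K(s)\le(c+\beta s)^++\ln(2s)$.*
3. *For $\omega>0$, $\ \ell(s,1)+\ell(s+2\omega,0)\le-\omega\beta-\ln\omega$.*
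4. *With $\mu=\ln\alpha$ and $x=\ln X$,*
$$-\ln4\le\ell(s,1)-\ln\beta+\beta\,|x-\max(\mu,\tau)|\le\ln2 .$$
*If $\mu\ge x$, the upper bound can be replaced by 0.*

*Proof.* (1) Use Eq. (1) and $c+\beta s-K(s)=\ln[\beta e^{\beta s}/(\lambda+e^{\beta s})]\le\ln\beta$.

(2) Use $e^{\beta(s-1)}\le\int_0^se^{\beta r}dr\le se^{\beta s}$ and $y^+\le\psi(y)\le y^++\ln2$.

(3) We have $\ell(s,1)\le c+\beta s$. Restricting the integral in Eq. (1) to $[s+\omega,s+2\omega]$ gives $K(s+2\omega)\ge c+\beta(s+\omega)+\ln\omega$.

(4) Since $\psi(y)=y^++\psi(-|y|)$, the middle expression equals $\psi(-|m|)-2\psi(-|m-\beta s|)$. If $\mu\ge x$, then $0\le m-\beta s\le m$. ∎

We say that a continuous function has *$n$ separated maxima* if there are $n$ disjoint compact sets in the parameter space such that, on each of them, its maximum is not attained on the boundary. Each set then contains a local maximum, which for $\varphi$ solves the likelihood equations. The property survives perturbations that are uniformly small on these sets.

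### 2.3 The main theorems

The first theorem classifies all designs.

**Theorem 1 (Dichotomy).** *Fix a design, and allow right-censored observations.*

1. *If the design is saturated, then for every sample $\tilde\varphi$ is concave and $\varphi$ has at most one critical point. Such a point is the unique global maximum.*
2. *If the design is not saturated, let $f$ be a continuous function on a compact interval $I\subset\mathbb R^+$, and let $\varepsilon>0$. Then there are a sample and constants $A>0$, $B\in\mathbb R$ with*
$$|A\tilde\varphi(\beta)+B-f(\beta)|\le\varepsilon\qquad\text{for all }\beta\in I.$$

**Corollary 1.** *For every non-saturated design and every $n$, some right-censored sample has an objective function with $n$ separated maxima. This remains true after sufficiently small changes of the observed values.*

So the number of maxima that a design permits is either one or unbounded. In the smallest non-saturated design, the estimator itself can be non-unique to any degree.

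**Theorem 2 (Many global maxima).** *Consider any two distinct truncation points and no covariates. Let $0<\beta_1<\dots<\beta_n$, and prescribe disjoint neighbourhoods of these numbers. There is a right-censored sample for which each neighbourhood contains the shape parameter of a global maximiser of $\varphi$.*

The next theorem does not use censoring.

**Theorem 3 (Uncensored samples).**

1. *For any $k$ distinct truncation points and no covariates, there is an uncensored sample for which $\varphi$ has $k$ separated maxima.*
2. *Suppose that three of the vectors $z_j$ are distinct and lie on a line. Then for every $n$ there is an uncensored sample for which $\varphi$ has $n$ separated maxima.*

In particular, keep the single truncation point of [5] and add one real covariate. If it takes two values, there is at most one maximum. If it takes three, there is no bound.

Finally we consider data from the model itself. Suppose that $N$ independent uncensored observations are drawn, each by choosing group $j$ with probability $w_j>0$ and then sampling with a true parameter $\theta^*$. Let $\Phi(\theta)$ be the expected contribution of one observation.

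**Theorem 4 (Correctly specified models).**

1. *Without covariates, $\theta^*$ is the only critical point of $\Phi$, whatever the truncation points.*
2. *For every $n$ there are a design, weights $w_j$ and a parameter $\theta^*$ such that $\Phi$ has $n$ separated maxima in compact sets not containing $\theta^*$. Almost surely, $\varphi$ has a local maximum in each of these sets for all large $N$. The design can be chosen with one covariate and group-dependent truncation points. It can also be chosen with two covariates and a single truncation point.*

## 3 Application to pooled data

### 3.1 An example with two thresholds

A second maximum can already be checked by hand for 100 uncensored observations. Take one observation with $\ln x_L=0$ and $\ln X=4$, and 99 observations with $\ln x_L=18$ and $\ln X=19$. We use the coordinates $(\mu,\beta)$ with $\mu=\ln\alpha$.

For $\mu\le8$, each of the 99 observations contributes

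$$\ln\beta-\beta+\ln\frac{1+\lambda}{(1+\lambda e^{-\beta})^2},\qquad\text{where }\lambda\le e^{-10\beta}.$$

The last term is negative if $\beta\le\ln2$, and at most $2^{-10}$ otherwise. Together with Lemma 1(4), this gives on the three lines $\mu=0$, $\mu=8$ and $\mu=21$

$$\varphi\le100\ln\beta-103\beta+\ln2+99\cdot2^{-10}<-102 .$$

On the other hand, Eq. (3) and Lemma 1(4) give $\varphi>-101$ at $(\mu,\beta)=(4,1)$ and $\varphi\ge-60$ at $(19,4)$. By Lemma 1(4), $\varphi\to-\infty$ as $\beta\to0$ or $\beta\to\infty$, uniformly for $0\le\mu\le21$. Hence there is one local maximum with $0<\mu<8$ and another with $8<\mu<21$.

Dividing all logarithms by ten gives an equivalent example whose thresholds differ by a factor of about six.

### 3.2 Outlook

For a saturated design, any solution of the likelihood equations is the maximum likelihood estimate. For any other design with censoring allowed, a guarantee of this kind needs assumptions on the data. Theorem 4 shows that with covariates a correct model and a large sample are not always enough.

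These are worst-case results. The samples built for Theorems 1 and 2 are large and heavily censored, and the designs of Theorem 4 contain groups of high leverage. We do not estimate how often several maxima occur in typical data. We also do not know whether the number $k$ in Theorem 3(1) is optimal.

## 4 Proofs of the theorems

### 4.1 Proof of Theorem 1 and Corollary 1

If $z_1,\dots,z_d$ form a basis, then $\theta\mapsto(c_1,\dots,c_d,\beta)$ is a diffeomorphism onto the open convex set $\{c_j<\ln\beta\text{ for all }j\}$. We work in these coordinates.

For a non-saturated design, the plan is to fix $c_1,\dots,c_d$ by observations close to the truncation points, leaving $\beta$ free. Along the resulting curve, one additional group supplies a strictly convex function of $\beta$, and censored observations supply the concave ones. Three lemmas carry this out.

**Lemma 2.** *In a non-saturated design one can label $d+1$ groups $0,1,\dots,d$ so that $z_1,\dots,z_d$ is a basis and*

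$$m_0=\sum_{j=1}^da_jm_j+\beta\Delta,\qquad\sum_{j=1}^da_j=1,$$

*where either $\Delta>0$, or $\Delta=0$ and $a_2\notin\{0,1\}$.*

*Proof.* Take a minimal linearly dependent family of covariate vectors, with relation $\sum k_jz_j=0$. The first components give $\sum k_j=0$. Choose the sign of the relation so that $\sum k_j\tau_j\ge0$, and give the label 0 to a group with negative coefficient. Extend the remaining vectors of the family to a basis using other groups, for which we put $k_j=0$.

The formula then holds with $a_j=k_j/|k_0|$ and $\Delta=\sum_{j\geq1} a_j\tau_j-\tau_0\ge0$. If $\Delta=0$, at least two $a_j$ are non-zero, because the groups are distinct. Their sum is 1, so one of them lies outside $\{0,1\}$, and we give it the label 2. ∎

Let $L$ be large and $\eta=e^{-L}$. Put $q_j=1$ for $1\le j\le d$, except that $q_2=2$ when $\Delta=0$. Let $\Gamma_L$ be the curve, parametrised by $\beta$, on which

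$$c_j=c_j^\circ:=\ln(\eta q_j),\qquad j=1,\dots,d.$$

In particular $c_1=-L$ on $\Gamma_L$.

**Lemma 3.** *Let $f\in C(I)$ and $\varepsilon>0$. For all large $L$ there are a sample $\mathcal S$ and constants $A>0$, $B$ such that $|A\varphi_{\mathcal S}+B-f|<\varepsilon$ on the part of $\Gamma_L$ with $\beta\in I$.*

*Proof.* Let $\mathcal C_L$ be the closure in $C(I)$ of the functions $A\varphi_{\mathcal S}+B$ restricted to $\Gamma_L$, where $\mathcal S$ is a list and $A>0$. Lists can be repeated and joined, and positive coefficients can be approximated by rationals. Hence $\mathcal C_L$ is a closed convex cone, and so is

$$\mathcal C=\{g\in C(I):\operatorname{dist}(g,\mathcal C_L)\to0\text{ as }L\to\infty\}.$$

Any list can be replaced by a sample at an arbitrarily small cost: repeat it $r$ times, divide $A$ by $r$, and add one uncensored observation per group. It therefore suffices to show that $\mathcal C=C(I)$.

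*Affine functions.* Fix $L$. Uniformly on $I$,

$$\frac{\ell_1(s,1)+L}{s}=\beta-\frac{2K_1(s)}s\to\beta-2\eta\quad(s\to0),\qquad\frac{\ell_1(s,0)}s\to-\beta\quad(s\to\infty).$$

So $\mathcal C_L$ contains all affine functions.

*Concave functions.* For $a>0$, Lemma 1(2) gives

$$\frac aL\,K_1(L/a)=(\beta-a)^++o(1)(1+\beta)\qquad(L\to\infty),\tag{4}$$

where $o(1)$ is uniform along the whole curve. Thus $-(\beta-a)^+\in\mathcal C$. By piecewise linear interpolation, $\mathcal C$ contains every continuous concave function.

*A strictly convex function.* As $s\to0$ we have $\ell_0(s,1)\to c_0$ and $\ell_0(s,0)/s\to-e^{c_0}$. So both $c_0$ and $-e^{c_0}$ belong to $\mathcal C_L$. On $\Gamma_L$ we have $\lambda_j=\beta/(\eta q_j)-1$ for $1\le j\le d$. With $P=\prod q_j^{a_j}$, Lemma 2 yields

$$c_0=\ln(\eta P)-\beta\Delta-\ln\Big[\prod_{j=1}^d\Big(1-\frac{\eta q_j}\beta\Big)^{a_j}+\frac{\eta Pe^{-\beta\Delta}}\beta\Big].\tag{5}$$

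Hence, uniformly on $I$,

$$c_0=\ln(\eta P)-\beta\Delta+\eta V(\beta)+O(\eta^2),\qquad V(\beta)=\frac{\sum a_jq_j-Pe^{-\beta\Delta}}\beta .$$

Remove the affine part within $\mathcal C_L$ and divide by $\eta$. This shows that $V\in\mathcal C$.

If $\Delta>0$, then $V(\beta)=\int_0^\Delta e^{-\beta r}dr$, so $V''>0$.

If $\Delta=0$, then $V(\beta)=(1+a_2-2^{a_2})/\beta$. The numerator is non-zero because $a_2\notin\{0,1\}$. In this case also $-V\in\mathcal C$, since $\eta^{-1}-e^{c_0}/(\eta^2P)\to-V$.

In both cases $\mathcal C$ contains a smooth function $V_*$ with $V_*''>0$ on $I$. For any polynomial $g$, the function $g-CV_*$ is concave when $C$ is large, so $g\in\mathcal C$. Polynomials are dense in $C(I)$. ∎

The next lemma forces the parameter onto the curve. Define

$$\Pi(\theta)=\sum_{j=1}^d\big[e^{c_j-c_j^\circ}-1-(c_j-c_j^\circ)\big]\ge0 .$$

It vanishes on $\Gamma_L$. For each $\rho>0$, it is bounded away from zero where $\max_j|c_j-c_j^\circ|\ge\rho$.

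**Lemma 4.** *Let $\mathcal T_{k,t}$ consist, in each group $j=1,\dots,d$, of $k$ uncensored and $\lceil ke^{-c_j^\circ}/t\rceil$ censored observations, all with $s=t$. Put $B_k=k\sum_j(c_j^\circ-1)$. Then $\varphi_{\mathcal T_{k,t}}\le kd\ln\beta$, and*

$$\varphi_{\mathcal T_{k,t}}-B_k\to-k\Pi\qquad(t\to0)$$

*uniformly on $\{\theta:\beta\le\bar\beta\}$ for every finite $\bar\beta$.*

*Proof.* The inequality is Lemma 1(1). Since $e^{c_j}<\beta\le\bar\beta$, Eq. (1) gives $K_j(t)=te^{c_j}+O(t^2)$ uniformly. By Eq. (2), group $j$ therefore contributes $kc_j-ke^{c_j-c_j^\circ}+O(t)$. ∎

**Proof of Theorem 1.** (1) Consider the measure on $\mathbb R^2$ that consists of a unit mass at $(0,0)$ and Lebesgue measure on $\{1\}\times[0,s]$. By Eq. (1), $K_j(s)$ is the logarithm of its Laplace transform at $(c_j,\beta)$. The Hessian of $K_j(s)$ is therefore a covariance matrix. It is positive definite because the measure is not carried by a line.

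Every group contains an observation, so by Eq. (2) $\varphi$ is strictly concave in $(c_1,\dots,c_d,\beta)$. This proves the claim about critical points. The supremum over $c_1,\dots,c_d$ is finite by Lemma 1(1), and it is concave in $\beta$ because the domain is convex.

(2) By Lemma 3 there are $L$ and $G=A\varphi_{\mathcal S}+B$ with $|G-f|<\varepsilon/2$ on $\Gamma_L$ over $I$. For small $\rho>0$, the tube

$$U=\{\beta\in I,\ \max_j|c_j-c_j^\circ|\le\rho\}$$

is a compact subset of the parameter space on which the same inequality holds.

By Lemma 1(1), $G$ is bounded above on $\{\beta\in I\}$. So we can choose $k$ such that $G-Ak\Pi<\min f-2\varepsilon$ whenever $\beta\in I$ and $\max_j|c_j-c_j^\circ|\ge\rho$. By Lemma 4 we can then choose $t$ such that

$$H=G+A(\varphi_{\mathcal T_{k,t}}-B_k)$$

differs from $G-Ak\Pi$ by less than $\varepsilon/2$ for $\beta\in I$. Up to an additive constant, $H$ is $A$ times the objective function of the joined sample. For $\beta\in I$,

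$$H>f-\varepsilon\ \text{ on }\Gamma_L,\qquad H<f+\varepsilon\ \text{ on }U,\qquad H<\min f-\varepsilon\ \text{ if }\max_j|c_j-c_j^\circ|\ge\rho.\tag{6}$$

Taking the supremum over $b$ proves the claim. ∎

**Proof of Corollary 1.** Choose disjoint compact intervals $I_1,\dots,I_n\subset I$. Let $f$ equal 1 at their midpoints and 0 at their endpoints, and take $\varepsilon=1/3$. By Eq. (6), $H$ exceeds $2/3$ at the centre of $U\cap\{\beta\in I_i\}$ and is below $1/3$ on its boundary. Stability follows because $\varphi$ is jointly continuous in the parameter and the observed values. ∎

### 4.2 Proof of Theorem 2

We now need control over the whole parameter space, and exact equality of the heights of the maxima. Equality will come from the Knaster–Kuratowski–Mazurkiewicz lemma [11], in the following form.

**Lemma 5 ([11]).** *Let $E_1,\dots,E_n$ be closed subsets of the simplex $\Sigma=\{p\in[0,1]^n:\sum p_i=1\}$. If every $p\in\Sigma$ belongs to some $E_i$ with $p_i>0$, then the $E_i$ have a common point.*

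**Proof of Theorem 2.** Label the groups so that $\Delta=\tau_1-\tau_0>0$, and write $c=c_1$. Since $\lambda_1=\beta e^{-c}-1$ and $\lambda_0=\lambda_1e^{\beta\Delta}$, all contributions extend continuously to

$$\Theta=\{(c,\beta):\beta>0,\ c\le\ln\beta\}.$$

The added boundary is the Pareto limit of [5]. Lemmas 1(1)–(3) and 4 extend to $\Theta$ by continuity. The curve $\Gamma_L$ becomes the half-line $c=-L$, $\beta\ge\eta$. On it Eq. (5) reads

$$c_0=-L-\beta\Delta-\ln(1-\eta V(\beta)),\qquad V(\beta)=\int_0^\Delta e^{-\beta r}dr.\tag{7}$$

Here $0<V\le\Delta$, $-\Delta^2/2\le V'<0$ and $V''>0$.

*Step 1: target functions.* Let $W$ be the piecewise linear interpolant of $V$ at $\beta_1,\dots,\beta_n$, continued with slope $-\Delta^2$ to the left and slope 1 to the right. Its slope increases strictly at each knot. On $[0,\infty)$ we have $V-W\le0$, with equality only at the knots. Moreover $(V-W)/\beta\to-1$ as $\beta\to\infty$.

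For $p\in\Sigma$, let $\chi_p$ interpolate the values $p_i$ at $\beta_i$ linearly and be constant on either side of $[\beta_1,\beta_n]$. Fix $\kappa>0$ so small that

$$f_p:=V-W+\kappa\chi_p=V+\Delta^2\beta-\sum_{i=1}^nv_i(p)(\beta-\beta_i)^++B(p)$$

has $v_i(p)>0$ for all $i$ and $p$. The functions $v_i$ and $B$ are continuous, and $f_p(\beta_i)=\kappa p_i$.

Inside the prescribed neighbourhoods, take compact intervals $I_i\subset\mathbb R^+$ centred at $\beta_i$ on which $\chi_p\le p_i+1/(2n)$ for all $p$. Write $\bar p=\max_ip_i\ge1/n$. Outside these intervals, $(V-W)/(1+\beta)$ is bounded above by a negative constant. Hence there is $\varepsilon\in(0,1/3)$ such that, for all $p$,

$$f_p(\beta)+2\varepsilon(1+\beta)\le\kappa\bar p-3\varepsilon\qquad\text{for }\beta\notin\bigcup_{i:\,p_i>0}I_i .\tag{8}$$

*Step 2: approximation on the half-line.* With $C=\Delta/\eta+\Delta^2$, consider the weighted sum

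$$\frac1\eta\,\ell_0(s,1)+\frac Cs\,\ell_1(s,1)+\sum_{i=1}^n\frac{v_i(p)\beta_i}L\,\ell_1(L/\beta_i,0).\tag{9}$$

By Eq. (7), on $\Gamma_L$ it equals, up to a constant,

$$-\frac{\ln(1-\eta V)}\eta+\Delta^2\beta-\sum_i\frac{v_i(p)\beta_i}LK_1(L/\beta_i)+\frac{\beta s-2K_0(s)}\eta+2C\Big(\eta-\frac{K_1(s)}s\Big).$$

By Eq. (4), the first three terms sum to $f_p-B(p)+o(1)(1+\beta)$ as $L\to\infty$, uniformly in $p$ and $\beta$. Fix $L$ large, with $\eta<\min I_1$, and let $s\to0$. The fourth term is at most $\beta s/\eta$ in absolute value. The fifth tends to zero for each $\beta$. It is also bounded above by $2C(\eta-s^{-1}\ln(1+\eta s))$, which does not depend on $\beta$ and tends to zero. Fix $s$ small, with $s<L/\beta_1$.

To turn Eq. (9) into a sample $\mathcal S_p$, multiply all weights by a large integer $r$. Round the two uncensored weights up; they do not depend on $p$. Represent a censored weight $w$ at position $s'$ by $\lfloor w\rfloor$ censored observations at $s'$ and one at $(w-\lfloor w\rfloor)s'$, omitting the last if its position is zero. Since $K_1(0)=0$, the function $\varphi_{\mathcal S_p}(c,\beta)$ is jointly continuous in $(p,c,\beta)$.

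By Lemma 1(1) and Eq. (7), the rounding error on $\Gamma_L$ is $O(1+\beta)$, uniformly in $r$ and $p$. Choosing $L$, $s$ and $r$ in this order, we obtain $G_p=\varphi_{\mathcal S_p}/r+B'(p)$, with $B'$ continuous, such that

$$G_p<f_p+\varepsilon(1+\beta)\ \text{ on }\Gamma_L,\qquad G_p(-L,\beta_i)>\kappa p_i-\varepsilon.\tag{10}$$

*Step 3: the rest of $\Theta$.* For large $r$, group 1 of every $\mathcal S_p$ contains an uncensored observation at $s$ and a censored one at $L/\beta_1=:s+2\omega$. The number $N_1\ge2$ of uncensored observations in $\mathcal S_p$ does not depend on $p$. Lemma 1(1) and (3) give

$$\varphi_{\mathcal S_p}\le(N_1-1)\ln\beta-\omega\beta-\ln\omega.\tag{11}$$

Thus the $G_p$ are uniformly bounded above, and $G_p\le-2$ unless $\beta$ lies in a fixed compact interval $I'\subset\mathbb R^+$. We take $I'$ to contain all $I_i$.

By compactness there is $\rho>0$ such that the first inequality in Eq. (10) holds for all $p$ on

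$$Z=\{(c,\beta)\in\Theta:\beta\in I',\ |c+L|\le\rho\}.$$

Decrease $\rho$ so that the boxes $Q_i=[-L-\rho,-L+\rho]\times I_i$ lie in the interior of $\Theta$. Choose $k$ with $G_p-k\Pi/r\le-2$ outside $Z$ for all $p$, and put

$$H_p=G_p+(\varphi_{\mathcal T_{k,t}}-B_k)/r .$$

By Eq. (11) and the inequality in Lemma 4, there is $\bar\beta\ge\max I'$, independent of $t$ and $p$, such that $H_p\le-1$ for $\beta>\bar\beta$. For $\beta\le\bar\beta$ we use the uniform convergence in Lemma 4. For small $t$ and all $p$ this gives

$$H_p\le-1\ \text{ outside }Z,\qquad H_p\le f_p+2\varepsilon(1+\beta)\ \text{ on }Z,\qquad H_p(-L,\beta_i)>\kappa p_i-2\varepsilon .$$

*Step 4: equal heights.* By Eq. (8), $H_p\le\kappa\bar p-3\varepsilon$ outside the boxes $Q_i$ with $p_i>0$. In one of these boxes $H_p$ exceeds $\kappa\bar p-2\varepsilon$. So $H_p$ attains its global maximum, and does so only in such boxes. The sets

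$$E_i=\Big\{p\in\Sigma:\max_{Q_i}H_p=\max_l\max_{Q_l}H_p\Big\}$$

are closed and satisfy the hypothesis of Lemma 5. For a common point $p$, the sample formed by joining $\mathcal S_p$ and $\mathcal T_{k,t}$ has a global maximiser in every $Q_i$. ∎

### 4.3 Proof of Theorem 3

Without censoring, the following lemma takes the place of Lemma 4.

**Lemma 6.** *For every $\bar m\in\mathbb R$ there is a pair $s_1,s_2$ of uncensored observations in one group whose objective function has its unique global maximum at $(m,\beta)=(\bar m,1)$.*

*Proof.* Put $\lambda=e^{\bar m}$. By Eq. (3), the two likelihood equations at $(\bar m,1)$ are

$$(e^{s_1}-1)(e^{s_2}-1)=(1+\lambda)^2,\qquad\sum_{i=1}^2s_i\,\frac{e^{s_i}-\lambda}{e^{s_i}+\lambda}=2 .$$

Move along the curve defined by the first equation. At $s_1=s_2=\ln(2+\lambda)$, the sum in the second equals $2\ln(2+\lambda)/(1+\lambda)<2$. As $s_2\to\infty$ and $s_1\to0$, it tends to infinity. So both equations hold at some point, and Theorem 1(1) applies. ∎

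**Proof of Theorem 3.** (1) Let $\tau_1<\dots<\tau_k$ and $\mu=\ln\alpha$. For $j<k$, put $2^j$ observations in group $j$, all with $\ln X=\mu_j:=(\tau_j+\tau_{j+1})/2$. Let $s_1,s_2$ be the pair of Lemma 6 for $\bar m=0$, with objective function $g$. Put $r^2$ copies of the pair $s_1/r,\ s_2/r$ in group $k$, and write $\beta=r\beta'$.

By Lemma 1(4), up to an additive constant,

$$\varphi=r^2g(m_k,\beta')-r\beta'D(\mu)+O(1),\qquad D(\mu)=\sum_{j<k}2^j\,|\mu_j-\max(\mu,\tau_j)|,$$

uniformly for $\beta'$ in compact subsets of $\mathbb R^+$. The slope of $D$ is $-2$ on $(\tau_j,\mu_j)$ and positive on $(\mu_j,\tau_{j+1})$. Hence each $\mu_j$ is a strict local minimum of $D$.

Near $\mu_j$, the number $m_k=r\beta'(\mu-\tau_k)$ tends to $-\infty$ linearly in $r$. There, by Eq. (3), $g(m_k,\beta')$ equals $2\ln\beta'-(s_1+s_2)\beta'$ up to an exponentially small error. This function has a strict maximum at $\beta'_0=2/(s_1+s_2)$.

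Take a small rectangle centred at $(\mu_j,\beta_0')$. Make it so thin in the $\beta'$ direction that $-\beta'D(\mu)$ is smaller on the two sides of constant $\mu$ than at the centre. On the other two sides, the term of order $r^2$ dominates. For large $r$, $\varphi$ is therefore smaller on the whole boundary than at the centre. This gives $k-1$ separated maxima.

Finally, on a small disc about $(m_k,\beta')=(0,1)$ we have $\mu=\tau_k+O(1/r)$, and $\varphi/r^2$ tends to $g$ uniformly, up to constants. This gives the $k$-th maximum.

(2) Label the three groups so that $z_1=(1-\gamma)z_0+\gamma z_2$ with $0<\gamma<1$. Then $m_1=(1-\gamma)m_0+\gamma m_2+\beta\Delta$ for a constant $\Delta$. Extend $z_0,z_2$ to a basis of covariate vectors, and use the corresponding $m_j$ together with $\beta$ as coordinates.

Let $I$ be a compact interval. Consider the segment, parametrised by $y\in I$, on which $\beta=1$, $m_2=y+L$ and the other coordinates are fixed. Choose the fixed value of $m_0$ so that $m_1=\gamma y-L$. Define the cones $\mathcal C_L$ and $\mathcal C$ as in Lemma 3, now with these segments and with uncensored lists only.

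By Eq. (3), one observation in group 1 with $s\to\infty$ shows that $\psi(\gamma y-L)\in\mathcal C_L$. Multiplying by $e^L$ gives $e^{\gamma y}\in\mathcal C$.

Two observations in group 2, at $s\to0$ and at $s=L+x$, contribute $-2\psi(y-x)$ up to a constant. Hence $-\psi(y-x)\in\mathcal C$ for every $x\in\mathbb R$.

Suppose that $\mathcal C\ne C(I)$. By the Hahn–Banach theorem there is a non-zero finite signed measure $\nu$ on $I$ with $\int g\,d\nu\le0$ for all $g\in\mathcal C$. Then $F(x)=\int\psi(y-x)\,d\nu(y)$ is non-negative. Fubini's theorem gives

$$\int_{\mathbb R}F(x)e^{\gamma x}dx=\int_{\mathbb R}\psi(u)e^{-\gamma u}du\cdot\int_Ie^{\gamma y}d\nu(y)\le0,$$

where the first factor is finite because $0<\gamma<1$. Hence $F\equiv0$, and so $F''=\psi''*\nu=0$. The Fourier transform of the logistic density $\psi''$ is $\pi\xi/\sinh(\pi\xi)$, which has no real zeros. Thus $\nu=0$, a contradiction. We conclude that $\mathcal C=C(I)$.

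Take $f$ and $I_1,\dots,I_n$ as in the proof of Corollary 1. There are $L$ and an uncensored sample $\mathcal S$ with $|A\varphi_{\mathcal S}+B-f|<1/3$ on the segment. This inequality persists on $U\times I$, where $U$ is a small closed ball about the fixed values of the coordinates other than $m_2$.

In each basis group other than group 2, take the pair of Lemma 6 for the fixed value of $m_j$. The total contribution of these pairs does not depend on $y$, and on $U$ it has its unique maximum at the centre. After enough copies of the pairs are added to $\mathcal S$, the objective function is smaller on the boundary of each $U\times I_i$ than at its centre. ∎

### 4.4 Proof of Theorem 4

Let $g(m,\beta;m^*)$ be the expectation of Eq. (3) when the true values are $(m^*,1)$. The true density of $s$ is then

$$f_{m^*}(s)=\frac{(1+e^{m^*})e^s}{(e^{m^*}+e^s)^2}.$$

By dominated convergence, $g$ is smooth in $(m,\beta)$ and extends continuously to $m,m^*\in[-\infty,\infty)$. The function $g_P=g(\cdot,\cdot\,;-\infty)$ corresponds to Pareto data. Part (1) of the next lemma is the counterpart, for expected likelihoods, of Theorem 2 in [5].

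**Lemma 7.**

1. *For $\beta>1$, the function $g_P(\cdot,\beta)$ has a unique maximiser $M(\beta)\in\mathbb R$. Moreover $M(\beta)\to-\infty$ as $\beta\downarrow1$.*
2. *For finite $m^*$, the point $(m^*,1)$ is a critical point of $g(\cdot,\cdot\,;m^*)$ with negative definite Hessian. The ratio $\zeta(m^*)=-g_{m\beta}/g_{mm}$ at this point satisfies $\zeta(m^*)\sim\frac32e^{-m^*}$ as $m^*\to-\infty$.*

*Proof.* With $u=(1+e^m)/(e^m+e^{\beta s})$, Eq. (3) gives

$$\partial_mg=\psi'(m)\,(1-2\,\mathrm E\,u).$$

(1) For Pareto data, $\mathrm E\,u$ increases strictly from $1/(1+\beta)$ to 1 as $m$ runs through $\mathbb R$. This gives $M(\beta)$. For each fixed $m$ we have $\partial_mg_P<0$ at $\beta=1$, and hence also for $\beta$ near 1. So $M(\beta)\to-\infty$.

(2) The expected score vanishes at the true parameter. The Hessian is negative definite in the coordinates $(c,\beta)$, by the proof of Theorem 1(1), and at a critical point this does not depend on the coordinates.

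At the true parameter, $u$ is uniformly distributed on $(0,1)$. Also $\partial_mu=\psi'(m^*)u(1-u)$ and $\partial_\beta u=-sf_{m^*}(s)$. Therefore

$$\zeta(m^*)=\frac6{\psi'(m^*)}\int_0^\infty sf_{m^*}(s)^2ds .$$

The integral tends to $1/4$ as $m^*\to-\infty$. ∎

**Proof of Theorem 4.** (1) The hazard rate of $x=\ln X$ is $h(x)=\beta/(1+e^{b-\beta x})$ in every group, and an observation contributes $\ln h(x)-\int_\tau^xh$. Let $h^*$ be the true hazard rate and $Y(x)=\mathrm P(\tau<x<\ln X)$. The function $Y$ is positive for $x>\min_j\tau_j$, zero otherwise, and decays exponentially. For any directional derivative $\partial$ in the parameter,

$$\partial\Phi=\int Y(x)\,\big(h^*(x)-h(x)\big)\,\partial\ln h(x)\,dx.\tag{12}$$

If $h^*-h$ has no real zero, then $\partial_b\Phi\neq0$, because $\partial_b\ln h<0$.

Otherwise let $h(x_0)=h^*(x_0)$. The parameters with this value of the hazard rate at $x_0$ form a smooth curve, parametrised by $\beta>h^*(x_0)$, which contains both $\theta$ and $\theta^*$. The function $q=1/h$ satisfies $q'=1-\beta q$. Differentiating along the curve gives

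$$\partial_\beta q(x)=-\int_{x_0}^xe^{-\beta(x-r)}q(r)\,dr .$$

So everywhere on the curve $\partial_\beta\ln h(x)$ has the sign of $x-x_0$. It follows that $h^*(x)-h(x)$ has the sign of $(\beta^*-\beta)(x-x_0)$. By Eq. (12), the derivative of $\Phi$ along the curve is non-zero unless $\theta=\theta^*$.

(2) We treat $d=2$ and $d=3$ together. The weights need not sum to 1, since they can be normalised at the end.

*Step 1: a hyperplane on which the fitted shape exceeds the true one.* Start from the saturated design with unit weights, all $\tau_j=0$, and

$$m_1=b_1,\qquad m_j=b_1+b_j\quad(2\le j\le d).$$

Take $\beta^*=1$, and take $b^*=(0,-Q)$ if $d=2$ and $b^*=(0,-Q,1)$ if $d=3$. Let $\Phi_0$ be the expected objective function of this design. By Lemma 7(2), $\theta^*$ is a critical point with negative definite Hessian $-\mathcal I$.

In the coordinates $(m_1,\dots,m_d,\beta)$ put $v=(\zeta(m_1^*),\dots,\zeta(m_d^*),1)$. By the definition of $\zeta$, the first $d$ components of $\mathcal Iv$ vanish. The last equals $v^\top\mathcal Iv>0$.

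Let $\xi=\beta$ if $d=2$, and $\xi=b_3$ if $d=3$. Define the linear forms

$$y_\kappa(\theta)=b_2+(Q-\kappa)\xi,\qquad\text{so that }y_\kappa(\theta^*)=-\kappa .$$

We have $y_0(v)=\zeta(-Q)+O(Q)$ as $Q\to\infty$. By Lemma 7(2) we can fix $Q$ with $y_0(v)>0$.

Apply the implicit function theorem to the Lagrange equations. For small $\kappa$, the restriction of $\Phi_0$ to $\{y_\kappa=0\}$ has a strict local maximum at

$$\theta_\kappa=\theta^*+\kappa\,\frac{\mathcal I^{-1}y_0}{y_0^\top\mathcal I^{-1}y_0}+O(\kappa^2),$$

where $y_0$ is identified with its coefficient vector. The $\beta$-component of $\mathcal I^{-1}y_0$ is $y_0(v)/(v^\top\mathcal Iv)>0$. So $\beta_\kappa>1$ for small $\kappa>0$. By Lemma 7(1) we can fix such a $\kappa$ with

$$t_0:=M(\beta_\kappa)-b_{1,\kappa}<0 .$$

*Step 2: nearly Pareto groups.* For $l=1,\dots,n$ and large $R$, add a group of weight $\varepsilon$ whose parameter $m$ equals $b_1+R^ly_\kappa(\theta)$. If $d=2$, this group has $z=(1,R^l)$ and $\tau=-R^l(Q-\kappa)$. If $d=3$, it has $z=(1,R^l,R^l(Q-\kappa))$ and $\tau=0$. Its true parameter is $-\kappa R^l$, which tends to $-\infty$ as $R\to\infty$.

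Fix $i\in\{1,\dots,n\}$ and a compact interval $T\subset(-\infty,0)$ centred at $t_0$. Write

$$\theta=\vartheta+tR^{-i}e,$$

where $y_\kappa(\vartheta)=0$, $t\in T$, and $e$ is the unit vector in the direction of $b_2$ in the coordinates $(b,\beta)$. Then $b_1$ and $\beta$ depend only on $\vartheta$, and the $l$-th new group has $m=b_1+R^{l-i}t$. As $R\to\infty$, $\Phi$ converges locally uniformly in $(\vartheta,t)$ to

$$\Phi_0(\vartheta)+\varepsilon\big[(i-1)\,g_P(b_1,\beta)+g_P(b_1+t,\beta)+(n-i)\,g_P(-\infty,\beta)\big].\tag{13}$$

Choose a closed ball $U$ about $\theta_\kappa$ in the hyperplane, so small that two conditions hold. First, $\Phi_0$ is smaller on $\partial U$ than at $\theta_\kappa$. Second, for every $\vartheta\in U$, the value $g_P(b_1+t,\beta)$ is smaller at both endpoints of $T$ than at $t_0$.

By the second condition, the function in Eq. (13) does not attain its maximum over $U\times T$ on $U\times\partial T$. By the first, for small $\varepsilon$ it does not attain it on $\partial U\times T$. Fix an $\varepsilon$ that works for all $i$.

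For large $R$, the same conclusion holds for $\Phi$ on each of the sets

$$\{\vartheta+tR^{-i}e:\vartheta\in U,\ t\in T\},\qquad i=1,\dots,n.$$

On the $i$-th set, $y_\kappa$ takes values in $R^{-i}T$. So for large $R$ the sets are disjoint and do not contain $\theta^*$.

*Step 3: samples.* On a compact parameter set, the contributions are continuous in $\theta$ and bounded by a multiple of $1+s$, which is integrable. The uniform strong law of large numbers gives $\varphi/N\to\Phi$ uniformly on the $n$ sets, almost surely. The separated maxima therefore persist for all large $N$. ∎
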